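# Sample Complexity of Policy Gradient with Unbounded Scores

Claude

*Autonomous unpublished manuscript*

### An $\epsilon^{-10/3}$ Lower Bound and a Moment Threshold at $8/3$

**Abstract.** Defensive Policy Gradient (DEF-PG) finds an $\epsilon$-stationary policy from $O(\epsilon^{-3})$ trajectories when the policy scores are uniformly bounded and mean-square continuous. We determine how far the uniform bound can be relaxed. If it is replaced by a bounded second moment, the minimax sample complexity with $d$ parameters is $\widetilde\Theta(\min\{\sqrt d\,\epsilon^{-3},\epsilon^{-10/3}\})$, for every $d$ above a polylogarithmic threshold. With a bounded $q$-th moment, $q\ge2$, the optimal dimension-free exponent is $\max\{3,\,2+8/(3q)\}$. Hence the rate of DEF-PG survives, up to logarithms, exactly when $q\ge 8/3$. The lower bounds hold in the classical MDP interaction model: the environment does not depend on the parameter, trajectories are fully observed, and the policy class is known. The upper bounds are attained by a clipped, multiscale variant of DEF-PG.

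## 1 Introduction

Policy gradient methods are often compared by the number of trajectories they need to reach an $\epsilon$-first-order stationary point ($\epsilon$-FOSP) of the expected return $J$. When $J$ is smooth, REINFORCE needs $O(\epsilon^{-4})$ trajectories, and its analysis uses only a second moment of the score $\nabla\log\pi_\theta$ (Yuan et al., 2022). Variance reduction lowers this to $O(\epsilon^{-3})$, but the first guarantees of this kind assumed that importance weights have uniformly bounded variance (Xu et al., 2020; Gargiani et al., 2022).

Paczolay et al. (2026) removed that assumption with DEF-PG. They require two properties of the scores: a uniform bound, and continuity in mean square. They also prove $\Omega(\epsilon^{-4})$ and $\Omega(\epsilon^{-3})$ lower bounds for two kinds of black-box feedback, and leave lower bounds for observed trajectories open.

Their guarantees for REINFORCE and DEF-PG concern different policy classes. The first allows any score with a second moment. The second excludes unbounded scores, including those of Gaussian policies. This raises a question:

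*If the scores are mean-square continuous, how many moments must they have for any algorithm to attain the $\epsilon^{-3}$ rate?*

Up to logarithmic factors in the rate, the answer is $8/3$. With only a second moment, the optimal rate is $\epsilon^{-10/3}$, strictly between the two oracle rates. The obstruction is high-dimensional: with $d$ parameters the complexity is $\sqrt d\,\epsilon^{-3}$ until $d$ reaches $\epsilon^{-2/3}$. We also treat continuity in $L^r$ for every $r\ge2$.

The upper bounds rest on a self-improvement property. Because densities integrate to one, mean-square continuity gives every one-dimensional projection of the score almost four moments. The lower bounds show that this gain does not extend to the norm of the score, and that no algorithm can compensate. They use a three-state MDP and a mixture of Gaussian policies.

## 2 Preliminaries

**Notation.** The symbol $C$ denotes a constant that may change between occurrences. It depends only on the discount factor $\gamma$ and the exponents $q,r$ defined below. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors $C\log^C(1/\epsilon)$, and never hide dependence on $d$. The entrywise product is $\odot$.

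**Policy optimization.** We use the setting of Paczolay et al. (2026). A discounted MDP with $\gamma\in(0,1)$ is controlled by policies $\pi_\theta$, $\theta\in\mathbb R^d$, and
$$J(\theta)=\mathbb E_\theta\sum_{h\ge0}\gamma^hR(S_h,A_h).$$
The policies have a common support, their log-densities are continuously differentiable in $\theta$, and differentiation under trajectory integrals is permitted.

An episode stops after each transition with probability $1-\gamma$. Its length $H$ has all moments, and its law does not depend on $\theta$. Let $p_\theta$ be the density of the stopped trajectory $\tau$, and let $R(\tau)$ be its undiscounted return. Then
$$\nabla J(\theta)=\mathbb E_\theta[R(\tau)Z_\theta(\tau)],\qquad Z_\theta=\nabla\log p_\theta=\sum_{h<H}\nabla\log\pi_\theta(A_h\mid S_h).$$

**Score regularity.** Fix finite exponents $q,r\ge2$.

**Assumption 1 (Bounded rewards).** $|R(s,a)|\le1$ for all $s,a$.

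**Assumption 2 (Score moment of order $q$).** For all $s$ and $\theta$,
$$\mathbb E_{a\sim\pi_\theta(\cdot\mid s)}\|\nabla\log\pi_\theta(a\mid s)\|^q\le1.$$

**Assumption 3 (Score continuity of order $r$).** For all $s,\theta,\theta'$,
$$\mathbb E_{a\sim\pi_\theta(\cdot\mid s)}\|\nabla\log\pi_\theta(a\mid s)-\nabla\log\pi_{\theta'}(a\mid s)\|^r\le\|\theta-\theta'\|^r.$$

Other constants reduce to these by rescaling the rewards and the parameter. The hypothesis of DEF-PG corresponds to $r=2$ and $q=\infty$. Define
$$q^\star=\frac{4r}{2r-1},\qquad \vartheta=\frac{1/q-1/q^\star}{1/q-1/(2r)}\quad(2\le q\le q^\star),$$
and
$$\mathcal N_{q,r}(d,\epsilon)=\min\big\{d^{\vartheta}\epsilon^{-3},\ \epsilon^{-2-q^\star/q}\big\}.$$
For $r=2$, these exponents are $q^\star=8/3$ and $\vartheta=(8-3q)/(8-2q)$.

**Definition 1 (Observed-trajectory model).** The learner knows the policy class and has unlimited computation. In each episode it chooses a parameter, adaptively and possibly at random, and observes the entire trajectory. It *finds an $\epsilon$-FOSP* if its output satisfies $\mathbb E\|\nabla J(\theta_{\rm OUT})\|\le\epsilon$. The minimax sample complexity is the least budget that suffices for all policy classes and MDPs satisfying Assumptions 1–3.

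## 3 Algorithm

We make two main changes to DEF-PG. The first is to clip the score. For $M\ge1$, let $c_\theta(\tau)$ be the projection of $Z_\theta(\tau)$ onto the ball of radius $M$, and put $g_M(\theta)=\mathbb E_\theta[R(\tau)c_\theta(\tau)]$.

To compare two parameters, we draw $\tau$ from the defensive mixture $\bar p=(p_\theta+p_{\theta'})/2$ (Owen and Zhou, 2000; Paczolay et al., 2026) and form
$$D(\theta,\theta';\tau)=R(\tau)\big(\omega\,c_\theta-\omega'c_{\theta'}\big),\qquad \omega=p_\theta/\bar p,\quad \omega'=p_{\theta'}/\bar p.$$
The weights can be computed from policy ratios, and $\mathbb E D=g_M(\theta)-g_M(\theta')$.

The second change is to compare iterates at every dyadic time scale. This suits our variance bound for $D$, which is linear in $\|\theta-\theta'\|$ rather than quadratic.

**Algorithm 1 (Clipped multiscale DEF-PG).** *Input:* $\theta_0$, clipping level $M$, batch sizes $N$ and $B$, step size $\eta$, number of iterations $T$.

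1. Let $v_0$ be the average of $R(\tau)c_{\theta_0}(\tau)$ over $N$ trajectories from $p_{\theta_0}$.
2. For $t=1,\dots,T-1$:
   - Set $\theta_t=\theta_{t-1}+\eta\,v_{t-1}/\|v_{t-1}\|$, with $0/0=0$.
   - Let $k=k(t)$ be the largest power of two dividing $t$.
   - Draw $\tau_1,\dots,\tau_{Bk}$ from $(p_{\theta_t}+p_{\theta_{t-k}})/2$.
   - Set $v_t=v_{t-k}+\frac1{Bk}\sum_{i}D(\theta_t,\theta_{t-k};\tau_i)$.
3. Output a uniformly chosen element of $\theta_0,\dots,\theta_{T-1}$.

## 4 Sample Complexity Upper Bounds

Throughout this section, Assumptions 1–3 hold with $2\le q\le q^\star$. Proofs are in Appendix A.

A large directional score cannot persist along a line, since the density would grow too fast to remain normalized. The score must therefore change quickly, and Assumption 3 makes this unlikely.

**Lemma 1 (Directional moments).** For every $\theta$, unit vector $u$ and $A>0$,
$$\mathbb E_\theta\big[\min\{|\langle Z_\theta,u\rangle|,A\}^{2r}\mid H\big]^{1/(2r)}\le C\sqrt H\,\log(3+A).$$

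The clipping bias and the difference $\omega-\omega'$ each involve only one direction at a time, so Lemma 1 controls both.

**Lemma 2 (Clipped defensive coupling).** Let $d_M=\min\{d,M^{2-q/r}\}$.

1. $J$ is $L$-smooth with $L=6\,\mathbb EH^3$.
2. $\|g_M(\theta)-\nabla J(\theta)\|\le CM^{-2q/q^\star}\log(3+M)$ for all $\theta$.
3. If $\|\theta-\theta'\|\le\delta$, then
$$\mathbb E_{\bar p}\|D(\theta,\theta';\tau)\|^2\le C\,\delta\,d_M^{\vartheta}\log^2(3+M)\log(3+1/\delta).$$

The threshold $q^\star$ arises in part 3, where Hölder's inequality pairs $2r$ moments of $\omega-\omega'$ with $2r/(2r-1)$ moments of $\|c_\theta\|^2$.

**Theorem 3 (Upper bound).** For every $d\ge1$ and $\epsilon\in(0,1/2)$, Algorithm 1 with suitable parameters finds an $\epsilon$-FOSP from $\widetilde O(\mathcal N_{q,r}(d,\epsilon))$ trajectories.

Table 1 combines this result with the lower bounds of the next section.

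**Table 1.** Sample complexity under different score conditions. The first row is due to Paczolay et al. (2026). Lower bounds assume $d\ge C\log^4(1/\epsilon)$.

| Size of the score | Continuity | Trajectories |
|---|---|---|
| uniformly bounded | mean square | $O(\epsilon^{-3})$ |
| $8/3\le q<\infty$ | mean square | $\widetilde\Theta(\epsilon^{-3})$ |
| $2\le q\le8/3$ | mean square | $\widetilde\Theta(\min\{d^{(8-3q)/(8-2q)}\epsilon^{-3},\ \epsilon^{-2-8/(3q)}\})$ |
| $q=2$ | mean square | $\widetilde\Theta(\min\{\sqrt d\,\epsilon^{-3},\ \epsilon^{-10/3}\})$ |
| $q=2$ | order $r$ | $\widetilde\Theta(\min\{d^{1/(2r-2)}\epsilon^{-3},\ \epsilon^{-3-1/(2r-1)}\})$ |

## 5 Sample Complexity Lower Bounds

**The hard instances.** We first describe the scaling informally for $q=r=2$. A component of the policy that is used with probability $w$ can vary on the length scale $w^{1/4}$ without violating Assumption 3. It can do so in $n=w^{-1/2}$ directions at once without violating Assumption 2.

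Suppose that one hidden direction raises the return by $w$. This creates a slope of $w^{3/4}$. Each use of the component yields one bit, so finding the direction takes $n/w$ trajectories. A bounded return leaves room for $1/w$ such tasks in sequence. Setting $w^{3/4}=\epsilon$ gives a total of $n/w^2=\epsilon^{-10/3}$.

Two difficulties remain. The tasks must be solvable only in order, although they share the same coordinates and the policy class is known. Moreover, a bounded smooth function has approximate stationary points throughout $\mathbb R^d$, and all of them must be hidden, including minima and saddles. Appendix B resolves both.

**Sample complexity.**

**Theorem 4 (Observed-trajectory lower bound).** Fix $\gamma\in(0,1)$, $r\ge2$ and $2\le q\le q^\star$. There are $C,\epsilon_0>0$ such that the following holds for all $\epsilon<\epsilon_0$ and $d\ge C\log^4(1/\epsilon)$. There exist a policy class on $\mathbb R^d$ satisfying Assumptions 2 and 3, and a distribution over three-state MDPs satisfying Assumption 1, such that every algorithm using at most
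$$\frac{\mathcal N_{q,r}(d,\epsilon)}{C\log^C(1/\epsilon)}$$
trajectories has $\|\nabla J(\theta_{\rm OUT})\|\ge4\epsilon$ with probability at least $3/4$. The probability includes the draw of the MDP.

By Markov's inequality, an algorithm whose *expected* budget is a quarter of this amount still has $\mathbb E\|\nabla J(\theta_{\rm OUT})\|\ge2\epsilon$. Theorems 3 and 4 give the following.

**Corollary 5 (Minimax rate).** In the range of Theorem 4, the minimax sample complexity is $\widetilde\Theta(\mathcal N_{q,r}(d,\epsilon))$. For $q=r=2$ it is
$$\widetilde\Theta\big(\min\{\sqrt d\,\epsilon^{-3},\ \epsilon^{-10/3}\}\big).$$

**Remark 1.** For finite $q>q^\star$ the rate is $\widetilde\Theta(\epsilon^{-3})$. The upper bound follows from the case $q=q^\star$ by Jensen's inequality. The lower bound is proved at the end of Appendix B.

**Remark 2.** Uniformly Lipschitz scores satisfy Assumption 3 for every $r$, so a second moment then suffices for $\epsilon^{-3-o(1)}$ trajectories. Thus either of the two classical conditions, bounded scores and Lipschitz scores, can be relaxed to its mean-square form while keeping the exponent $3$. Relaxing both raises it to $10/3$.

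**Remark 3.** Paczolay et al. (2026) show that Coupled-PAGE finds an $\epsilon$-FOSP of a bounded smooth objective with $O(\epsilon^{-3})$ expected calls to two unbiased gradient oracles. One has variance at most $\nu^2$. The other returns a pair of estimates with mean-square difference at most $L_{\rm pair}^2\|\theta-\theta'\|^2$. For $q<q^\star$, Theorem 4 implies that no estimators, defensive or otherwise, realize both oracles from $O(1)$ trajectories per call with dimension-free $\nu$ and $L_{\rm pair}$.

## 6 Related Works

**Variance-reduced policy gradient.** This line of work begins with Papini et al. (2018). The closest result is that of Paczolay et al. (2026), from whom we take mean-square continuity and the defensive coupling. Cesani et al. (2026) keep uniformly bounded scores and study global convergence under weak gradient domination. Their $\Omega(\epsilon^{-2})$ lower bound concerns the performance gap. For $q=r=2$, the best earlier dimension-free guarantee that we know is the $O(\epsilon^{-4})$ bound for REINFORCE.

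**Lower bounds for stationary points.** Arjevani et al. (2023) prove the $\epsilon^{-4}$ and $\epsilon^{-3}$ bounds for stochastic gradient oracles. Sadiev et al. (2025) and Fradin et al. (2025) treat heavy-tailed gradients and Hessians. These oracle bounds do not cover a learner that sees actions and knows their likelihood at every parameter.

Our use of monotone gates to enforce sequential progress comes from the zero-chains of Carmon et al. (2020). Hollender and Zampetakis (2023) used a periodic tiling to hide the stationary points of a bounded function in the plane. Recent low-dimensional constructions for exact oracles, including recursive ones, appear in arXiv:2612.42959 and arXiv:2612.46252. Our reuse of coordinates is in the spirit of recursive checkpointing (Bennett, 1989). The cost of learning a direction from scalar feedback is familiar from zeroth-order optimization (Duchi et al., 2015).

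**Tools in the upper bound.** Nested and tree-structured gradient estimators were used by Zhou et al. (2018) and Arora et al. (2023). The analysis of normalized steps follows Cutkosky and Mehta (2020). Lemma 1 is a relative of the classical inequality $\int p\,((\log p)')^4\le9\int p\,((\log p)'')^2$; see Lions and Villani (1995) for related estimates. We need a bound at each parameter, whereas that inequality averages along a line.

## 7 Conclusion

Under mean-square continuity, the uniform score bound of DEF-PG can be weakened to a moment of order $8/3$ at a logarithmic cost. Any further weakening costs a power of $1/\epsilon$ in high dimension, for every algorithm that learns from trajectories.

We have not optimized logarithmic factors or the dependence on $(1-\gamma)^{-1}$. The lower bound uses continuous actions and at least polylogarithmically many parameters. It does not settle the rate for a fixed number of parameters or actions.

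## Appendix A Proofs of Upper Bounds

We condition on $H$ and write $\|\cdot\|_k$ for the $L^k$ norm under $p_\theta(\cdot\mid H)$. All conditional bounds are polynomial in $H$, so averaging over $H$ changes only constants. By Minkowski's inequality,
$$\|Z_\theta\|_q\le H,\qquad \|Z_\theta-Z_{\theta'}\|_r\le H\|\theta-\theta'\|.\tag{1}$$
For a unit vector $u$, put $X=\langle Z_\theta,u\rangle$. Integrating the score along a segment and using (1) gives
$$\log\frac{p_{\theta+tu}}{p_\theta}=tX+\varrho_t,\qquad\|\varrho_t\|_r\le Ht^2/2.\tag{2}$$

### A.1 Proof of Lemma 1

Let $x\ge3$, $\Lambda=2r\log x$ and $t=2\Lambda/x$. If $X>x$, then either the log-ratio in (2) exceeds $\Lambda$, or $|\varrho_t|>\Lambda$. The ratio has mean one. Two applications of Markov's inequality therefore give
$$\mathbb P_\theta(X>x\mid H)\le e^{-\Lambda}+\Big(\frac{Ht^2}{2\Lambda}\Big)^r=\frac{1+(4rH\log x)^r}{x^{2r}}.$$
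The same bound holds for $-X$. Integrating against $2r\,x^{2r-1}dx$ on $[0,A]$, and bounding the probability by one for $x<3$, we obtain
$$\mathbb E_\theta[\min\{|X|,A\}^{2r}\mid H]\le CH^r\log^{r+1}(3+A).$$
Take the $2r$-th root. ∎

### A.2 Proof of Lemma 2

On the set $\{p_\theta\ge p_{\theta'}\}$ we have $\bar p\le p_\theta$ and $\omega'\le1$. Projection onto a ball is 1-Lipschitz, so on this set
$$\|\omega c_\theta-\omega'c_{\theta'}\|\le|\omega-\omega'|\,\|c_\theta\|+\|Z_\theta-Z_{\theta'}\|.\tag{3}$$
The same inequality holds without clipping. The complementary set is handled by exchanging $\theta$ and $\theta'$. We also have
$$|\omega-\omega'|=2\Big|\tanh\Big(\tfrac12\log\tfrac{p_{\theta'}}{p_\theta}\Big)\Big|\le\min\Big\{2,\Big|\log\tfrac{p_{\theta'}}{p_\theta}\Big|\Big\}.\tag{4}$$

*Part 1.* Let $t=\|\theta-\theta'\|\le1$. By (1), (2) and (4), $\|\omega-\omega'\|_2\le2Ht$. Since $|R(\tau)|\le H$, the unclipped form of (3) and Cauchy–Schwarz give
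$$\|\nabla J(\theta)-\nabla J(\theta')\|\le2\,\mathbb E[H(2H^2t+Ht)]\le Lt.$$
Longer segments can be subdivided.

*Part 2.* For every unit vector $u$,
$$|\langle Z_\theta-c_\theta,u\rangle|\le|X|\,\mathbf 1\{\|Z_\theta\|>M\},\qquad |X|\le\min\{|X|,M^2\}+X^2/M^2.$$
Note that $q(1-1/(2r))=2q/q^\star\le2$. Hölder's inequality, Lemma 1 and (1) bound the conditional mean of $|\langle Z_\theta-c_\theta,u\rangle|$ by
$$C\sqrt H\log(3+M)\,(H/M)^{2q/q^\star}+H^2/M^2.$$
Multiply by $H$, average over $H$, and take the supremum over $u$.

*Part 3.* Since $\omega,\omega'\le2$, we always have $\mathbb E\|D\|^2\le8\,\mathbb EH^4$. This settles the case $\delta\ge1$.

Suppose that $\delta<1$, and write $\theta'=\theta+tu$ with $0\le t\le\delta$. By (2) and (4),
$$|\omega-\omega'|\le\delta\min\{|X|,2/\delta\}+\sqrt{2|\varrho_t|}.$$
Lemma 1 and (2) then yield
$$\|\omega-\omega'\|_{2r}\le C\sqrt H\,\delta\log(3+1/\delta).\tag{5}$$

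We bound $\|c_\theta\|_{2r}$ in two ways. First, $\|c_\theta\|^2\le\sum_{i\le d}\min\{|Z_{\theta,i}|,M\}^2$, so Lemma 1 gives $\|c_\theta\|_{2r}^2\le CHd\log^2(3+M)$. Second, $\|c_\theta\|^{2r}\le M^{2r-q}\|Z_\theta\|^q$, so $\|c_\theta\|_{2r}^2\le H^2M^{2-q/r}$. Because $1/q^\star=(1-\vartheta)/q+\vartheta/(2r)$, interpolation gives
$$\|c_\theta\|_{q^\star}^2\le\|c_\theta\|_q^{2(1-\vartheta)}\|c_\theta\|_{2r}^{2\vartheta}\le CH^2d_M^\vartheta\log^2(3+M).\tag{6}$$

Finally, use $|\omega-\omega'|^2\le2|\omega-\omega'|$ and Hölder's inequality. The conditional mean square of the right side of (3) is at most
$$4\|\omega-\omega'\|_{2r}\|c_\theta\|_{q^\star}^2+2H^2\delta^2.$$
Insert (5) and (6), multiply by $H^2$, add the symmetric term, and average over $H$. ∎

### A.3 Proof of Theorem 3

Take $M=(C'\log(1/\epsilon)/\epsilon)^{q^\star/(2q)}$, with $C'$ large enough that the bias in Lemma 2 is at most $\epsilon/8$. Set
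$$\Delta=\frac2{1-\gamma},\qquad\eta=\frac{\epsilon}{2L},\qquad T=\Big\lceil\frac{4\Delta}{\eta\epsilon}\Big\rceil,\qquad\ell=\lceil\log_2T\rceil.$$
We have $\|\theta_t-\theta_{t-k}\|\le k\eta$. By Lemma 2, each sample of $D$ at iteration $t$ has conditional second moment at most $Kk\eta$, where $K=\widetilde O(d_M^\vartheta)$. Since $(2-q/r)\vartheta=2(1-q/q^\star)$,
$$K=\widetilde O\big(\min\{d^\vartheta,\epsilon^{1-q^\star/q}\}\big).$$

Unroll $v_t$ along the indices $t,\ t-k(t),\ \dots,\ 0$. This sequence is deterministic and has at most $\ell$ nonzero elements. The error $v_t-g_M(\theta_t)$ is the sum of the corresponding centered batch errors. Each has mean zero given the past, so they are orthogonal, and
$$\mathbb E\|v_t-g_M(\theta_t)\|^2\le\frac{\mathbb EH^4}{N}+\frac{\ell K\eta}{B}.$$
Choose $N=\lceil128\,\mathbb EH^4/\epsilon^2\rceil$ and $B=\lceil128\,\ell K\eta/\epsilon^2\rceil$. Including the bias, we get $\mathbb E\|v_t-\nabla J(\theta_t)\|\le\epsilon/4$.

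For any vectors $g,v$, we have $\langle g,v/\|v\|\rangle\ge\|g\|-2\|g-v\|$. Define $\theta_T$ by one further step. Smoothness and telescoping give
$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|\le\frac{\Delta}{\eta T}+\frac{L\eta}2+\frac\epsilon2\le\epsilon.$$
The number of trajectories is $N+B\sum_{1\le t<T}k(t)\le N+BT\ell=\widetilde O(\mathcal N_{q,r}(d,\epsilon))$. ∎

## Appendix B Proofs of the Lower Bounds

Fix integers $m>\ell\ge1$ and let $T=2^\ell$. Eventually $m$ will be of order $\log(1/\epsilon)$. In this appendix, $X\lesssim Y$ means $X\le Cm^CY$.

### B.1 A function whose stationary points are hidden

Fix a $C^\infty$ function $\phi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\phi'>0$ on $(0,1)$. Choose $0<c_0\le1\le C_0$ such that $\phi'\le C_0$ everywhere and $\phi'\ge c_0$ on $[1/8,7/8]$. Set
$$\kappa=\frac{c_0}{4m},\qquad\rho_1=\frac{128mC_0}{c_0},\qquad\kappa'=\frac{\kappa}{4\rho_1},\qquad\rho_2=1+\frac{2C_0}{\kappa'},$$
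$$V_j=2^j(4\rho_2+8mj),\qquad\rho_3=\frac{12C_0V_{\ell+1}}{\kappa}.$$
Then $\rho_1\le\rho_2=\Theta(m^2)$. Fix an integer $n\ge2\rho_2^2$.

**Secrets and registers.** Take a complete binary tree with leaves $1,\dots,T$, numbered from left to right. Leaves have level $0$ and the root has level $\ell$. The left and right children of $v$ are $v0$ and $v1$. Every node $v$ has a *password* $u^v\in\{\pm1\}^m$. Every leaf $k$ also has a *direction* $U^k\in\{\pm n^{-1/2}\}^n$. These secrets are independent and uniform.

Let $d_0=2m(\ell+1)$. Split $y\in\mathbb R^{d_0}$ into *registers* of length $m$, two for each level. All left children at a given level use one of its registers, and all right children use the other. The root counts as a left child. Write $y^v$ for the register used by $v$.

**The recursion.** For a node $v$ of level $j$, put $\bar y^v_i=2^{-j}u^v_iy^v_i$ and
$$\chi_v=\prod_{i=1}^m\phi(\bar y^v_i),\qquad\psi_v=\prod_{i=1}^m\phi(\bar y^v_i-1),\qquad h_v=2^{j+3}\sum_{i=1}^m\phi\Big(\frac{\bar y^v_i+4}8\Big).$$
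Note that $(1-\chi_v)\psi_v=0$.

Let $f=(f_1,f_2,f_3)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ be a further variable. At a leaf $k$, define
$$E_k=4\rho_2\,\phi\Big(\frac12+\frac{\langle U^k,f_1\rangle}{4\rho_2}\Big),\qquad\Gamma_k=\phi\Big(\frac{|\langle U^k,f_2\rangle|}{\rho_1}-1\Big)\,\phi\Big(2-\frac{f_3}{\rho_2}\Big).$$
At an internal node, define $E_v=F_{v0}+\psi_{v0}F_{v1}$ and $\Gamma_v=\psi_{v0}\psi_{v1}$. At every node of level $j$, define
$$F_v=(1-\chi_v)(E_v+\Gamma_vh_v)+\chi_v(V_j+h_v).\tag{7}$$
Informally, finishing the work below $v$ opens the gate $\Gamma_v$, which exposes the hint $h_v$. Entering the password then replaces the subtree by a constant and frees its registers.

Induction gives $0\le E_v\le V_j$ and $0\le F_v\le V_j+8m2^j=V_{j+1}/2$. Let $F(y,f)=F_{\rm root}$.

Define weights by $W_{\rm root}=1$ and
$$\alpha_v=W_v(1-\chi_v),\qquad W_{v0}=\alpha_v,\qquad W_{v1}=\alpha_v\psi_{v0},\qquad\Lambda_v=W_v\chi_v+\alpha_v\Gamma_v.$$
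Writing $j(v)$ for the level of $v$ and unrolling (7), we get
$$F=\sum_v\big(W_v\chi_vV_{j(v)}+\Lambda_vh_v\big)+\sum_{k=1}^T\alpha_kE_k.\tag{8}$$
Since $(1-\chi_{v0})\psi_{v0}=0$, we have $\alpha_{v0}\alpha_{v1}=0$. Induction from the root gives the following sparsity property.

**(S)** At each level, at most one node has $\alpha_v>0$. Among the nodes using any one register, at most one has $W_v>0$.

Put $F^{\rm hi}=\sum_k\alpha_k(E_k+\Gamma_kh_k)$ and $F^{\rm lo}=F-F^{\rm hi}$. The function $F^{\rm lo}$ is obtained from (7) by setting $E_k=\Gamma_k=0$ at all leaves. It lies in $[0,V_{\ell+1}]$ and depends on neither $f$ nor the directions.

**Periodic extension.** Take the $2\rho_3$-periodic triangular wave that equals $\rho_3/2-|t|$ on $[-\rho_3,\rho_3]$. Let $b$ be its convolution with a fixed even smooth probability density supported in $[-1,1]$. Then $b$ is even, $b(t+\rho_3)=-b(t)$, $|b'|\le1$, $|b''|\le C$, and $b'=-1$ on $[1,\rho_3-1]$.

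For $x\in\mathbb R^{2d_0}$, let $c$ be the nearest point of $\rho_3\mathbb Z^{2d_0}$. At least $d_0$ of the signs $(-1)^{c_i/\rho_3}$ have a common value $\varsigma(x)$. All ties are broken by fixed rules. Let $y(x)$ be the restriction of $x-c$ to the first $d_0$ coordinates with this sign, and put
$$\zeta(x)=\prod_i\phi\big(2-6|x_i-c_i|/\rho_3\big).$$
For $z\in\mathbb R^n$, let
$$f(z)=\Big(\sin z,\ \sin z\odot\cos z,\ \sqrt{1+\|\sin z\|^2}\Big).$$
Its Jacobian $\partial f$ consists of $\operatorname{diag}(\cos z)$, $\operatorname{diag}(\cos2z)$ and $\nabla f_3^\top$, with $\|\nabla f_3\|\le1$ and $\|\nabla^2f_3\|\le2$. Hence
$$\|\partial f\|_{\rm op}\le\sqrt3,\qquad\|\partial f(z)-\partial f(z')\|_{\rm F}\le3\|z-z'\|.\tag{9}$$

Define
$$G^{\rm lo}(x)=\kappa\sum_ib(x_i)+\varsigma(x)\zeta(x)F^{\rm lo}(y(x)),\qquad G^{\rm hi}(x,f)=\varsigma(x)\zeta(x)F^{\rm hi}(y(x),f),$$
$$G(x,z)=G^{\rm lo}(x)+G^{\rm hi}(x,f(z))+\kappa'\sum_i\cos z_i.$$
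These functions are smooth, since $\zeta$ vanishes near the cell boundaries.

Say that $x$ *hits* $v$ if $u^v_iy^v_i(x)>0$ for all $i$. If $x$ does not hit $v$, then $\chi_v=\psi_v=0$ at $y(x)$. A fixed $x$ hits $v$ with probability at most $2^{-m}$.

**Lemma 6 (Large gradient).** If $x$ does not hit the root, then $\|\nabla G(x,z)\|\ge\kappa/4$ for all $z$.

*Proof.* Suppose first that $|x_i-c_i|\ge\rho_3/6$ for some $i$. Since $\rho_3/6\ge4T$, the derivative of $F$ in that coordinate vanishes. Also $|b'(x_i)|=1$ and $|\partial_i\zeta|F\le6C_0V_{\ell+1}/\rho_3=\kappa/2$. Thus $|\partial_iG|\ge\kappa/2$.

Otherwise $\zeta=1$ near $x$. Up to terms independent of $y$, the function $\varsigma G$ equals $\kappa\sum_ib(y_i)+F(y,f(z))$. Using $\alpha_v\psi_v=0$, we have at every node
$$W_v(1-\psi_v)=\Lambda_v(1-\psi_v)+\alpha_v(1-\Gamma_v).$$
At an internal node, the last term equals $W_{v0}(1-\psi_{v0})+W_{v1}(1-\psi_{v1})$. Since $\psi_{\rm root}=0$, summing over the tree gives
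$$1=\sum_v\Lambda_v(1-\psi_v)+\sum_k\alpha_k(1-\Gamma_k).$$
By (S), at most $2\ell+2\le2m$ terms are nonzero. One of them is therefore at least $1/(2m)$.

*Case 1: some node $v$ has $\Lambda_v\ge1/(2m)$ and $\psi_v<1$.* Temporarily regard the quantities $\chi,\psi,h$ of all nodes as free variables in (7). For any node $v'$, the derivatives of $F$ in $\chi_{v'}$, $\psi_{v'}$ and $h_{v'}$ are nonnegative multiples of $W_{v'}$. For $\chi_{v'}$, this uses $E_{v'}\le V_{j(v')}$. Moreover, $\partial F/\partial h_v=\Lambda_v$.

By (S), the other nodes that share the register of $v$ have zero weight. Hence, for every $i$,
$$u^v_i\,\frac{\partial F}{\partial y^v_i}\ge\Lambda_v\,\phi'\Big(\frac{\bar y_i^v+4}8\Big)\ge0.$$
Since $\psi_v<1$, we can choose $i$ with $\bar y^v_i<2$. If $\bar y^v_i\ge-3$, the left side is at least $2\kappa$, while $|\kappa b'|\le\kappa$. If $\bar y^v_i<-3$, then $u^v_i\kappa b'(y^v_i)=\kappa$. In both cases $\|\nabla G\|\ge\kappa$.

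*Case 2: some leaf $k$ has $\alpha_k\ge1/(2m)$ and $\Gamma_k<1$.* Let $\mu=\phi'(1/2+\langle U^k,\sin z\rangle/(4\rho_2))$. By (S),
$$\nabla_zG=-\kappa'\sin z+\varsigma\alpha_k\big(\mu\,U^k\odot\cos z+h_k\nabla_z\Gamma_k\big).$$
Here $\|h_k\nabla_z\Gamma_k\|\le8m\cdot2C_0/\rho_1=c_0/8$. Suppose that $\|\nabla_zG\|<\kappa/4$. Since $\kappa/4\le\alpha_kc_0/8$,
$$\|\kappa'\sin z-\varsigma\alpha_k\mu\,U^k\odot\cos z\|\le\alpha_kc_0/4.\tag{10}$$
It follows that $\|\sin z\|\le2C_0/\kappa'=\rho_2-1$. Consequently,
$$f_3(z)\le\rho_2,\qquad\mu\ge c_0,\qquad\|U^k\odot\cos z\|^2=1-\|\sin z\|^2/n\ge1/2.$$
Take the inner product of the vector in (10) with $U^k\odot\cos z$, whose norm is at most one. This gives
$$\kappa'|\langle U^k,f_2(z)\rangle|\ge\alpha_kc_0/4\ge\kappa/2.$$
Thus $|\langle U^k,f_2(z)\rangle|\ge2\rho_1$. Together with $f_3(z)\le\rho_2$, this forces $\Gamma_k=1$, a contradiction. ∎

Write $\mathsf S_\sigma$ for convolution with $\mathcal N(0,\sigma^2I)$, and define
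$$\bar G(x,z)=(\mathsf S_\sigma G^{\rm lo})(x)+(\mathsf S_\sigma G^{\rm hi})(x,f(z))+\kappa'\sum_i\cos z_i.$$

**Lemma 7 (Regularity).** Uniformly in the secrets, $|G^{\rm lo}|\lesssim T$ and $|G^{\rm hi}|\lesssim1$. The gradients and Hessians of both functions have norm $\lesssim1$. There is $\sigma\in(0,1]$, depending only on $m$, such that $1/\sigma\lesssim1$ and $\|\nabla\bar G-\nabla G\|\le\kappa/8$ everywhere.

*Proof.* By (8), the contribution of a level-$j$ node to $F^{\rm lo}$ or $F^{\rm hi}$ is a sum of $O(m)$ terms. Each term has a coefficient $\lesssim2^j$. It is built by products and complements from $O(m^2)$ copies of $\phi$, and each copy varies on a length scale of at least $2^{j-1}$. The contribution therefore has size $\lesssim2^j$, and its gradient and Hessian have norm $\lesssim1$.

Whenever $1-\chi_v$ or $\psi_v$ vanishes, all its derivatives vanish too. The same then holds for $W_v$ and $\alpha_v$. By (S), at most $2m$ nodes contribute to $F^{\rm lo}$ or its derivatives at any point, and at most one leaf contributes to $F^{\rm hi}$ or its derivatives. The first two derivatives of $\zeta$ are $\lesssim1/T$, and $|b|\lesssim T$. This proves the bounds on values and derivatives.

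For fixed $x$, the map $f\mapsto\nabla G^{\rm hi}(x,f)$ depends only on $\langle U^k,f_1\rangle$, $\langle U^k,f_2\rangle$ and $f_3$ for a single leaf $k$. Perturb $f$ first and $x$ second. The first perturbation is effectively three-dimensional, and the second has dimension $2d_0\le4m^2$. Hence smoothing changes $\nabla G^{\rm hi}$ by $\lesssim\sigma$, with no dependence on $n$. The same holds for $\nabla G^{\rm lo}$. By (9), $\|\nabla\bar G-\nabla G\|\lesssim\sigma$, and we choose $\sigma$ accordingly. ∎

### B.2 Gaussian mixture realization

Let $w>0$ satisfy $w(n+1)\le3/4$ and $wT\ge1$. For $0\le j\le\ell$, put $w_j=\min\{2^jw,1\}/(4m)$. Given a scale $\lambda>0$, let $(x,z)$ be the first $2d_0+n$ coordinates of $\theta/\lambda$. The remaining coordinates are ignored.

The MDP has an initial state $s_0$ with reward $0$, and two absorbing states $s_\pm$ with rewards $\pm1$. From $s_0$, action $a$ leads to $s_\pm$ with probability $(1\pm\beta(a))/2$.

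The policy is the same in all states. An action consists of a component label and a Gaussian vector, as in the following table. The amplitude $\delta_0$ is chosen below. Only $\beta$ depends on the secrets.

| Component | Probability | Law of the vector $a$ | $\beta(a)$ |
|---|---|---|---|
| probe | $w$ | $\mathcal N((x,f(z)),\sigma^2I)$ | $(\delta_0/w)\,G^{\rm hi}(a)$ |
| coordinate $i\le n$ | $w$ | $\mathcal N(z_i,1)$ | $(\delta_0/w)\,\kappa'\sqrt e\cos a$ |
| scale $j<\ell$ | $w_j$ | $\mathcal N(x,4^j\sigma^2I)$ | $(\delta_0/w_j)(G^{\rm lo}-\mathsf S_{\sqrt3\,2^j\sigma}G^{\rm lo})(a)$ |
| scale $\ell$ | $w_\ell$ | $\mathcal N(x,4^\ell\sigma^2I)$ | $(\delta_0/w_\ell)\,G^{\rm lo}(a)$ |
| idle | the remainder | $\mathcal N(0,1)$ | $0$ |

**Lemma 8 (Realization).** One can choose $\delta_0T$ as a function of $m$ alone, with $1/(\delta_0T)\lesssim1$, so that:

1. $|\beta|\le1$ everywhere, $|\beta|\le1/(wT)$ on probe actions, and $\delta_0V_{\ell+1}\le1$.
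2. $J(\theta)=\frac{\gamma}{1-\gamma}\,\delta_0\,\bar G(x,z)$.
3. Assumptions 2 and 3 hold whenever $\lambda\ge C\sigma^{-1}\max\{w^{1/q}\sqrt n,\ w^{1/(2r)}\}$.

*Proof.* By Lemma 7, on scale $j$ we have $|\beta|\lesssim\delta_02^j/w_j\le4m\delta_0T$. On probe and coordinate actions we have $|\beta|\lesssim\delta_0/w$. Also $V_{\ell+1}\lesssim T$. This gives part 1.

The scale components contribute to $\mathbb E\beta$ the telescoping sum
$$\delta_0\sum_{j<\ell}(\mathsf S_{2^j\sigma}-\mathsf S_{2^{j+1}\sigma})G^{\rm lo}+\delta_0\mathsf S_{2^\ell\sigma}G^{\rm lo}=\delta_0\mathsf S_\sigma G^{\rm lo}.$$
Together with $\mathsf S_1\cos=e^{-1/2}\cos$, this gives part 2.

For part 3, we first differentiate in $(x,z)$. The component probabilities are constant, so the score is that of the selected Gaussian. Let $\mu=(x,f(z))$ and write a probe action as $\mu+\sigma\xi$, with $\xi$ standard normal. Its score is $\partial\mu^\top\xi/\sigma$. The difference between this and the score of the same action at a second parameter is
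$$\sigma^{-1}(\partial\mu-\partial\mu')^\top\xi+\sigma^{-2}\,\partial\mu'^\top(\mu'-\mu).$$
Let $t$ be the distance between the two points $(x,z)$ and $(x',z')$. For any matrix $B$, the $L^r$ norm of $B^\top\xi$ is at most $C\|B\|_{\rm F}$. By (9) and $2d_0\le n$, the probe contributes at most
$$Cw\,n^{q/2}\sigma^{-q}\qquad\text{and}\qquad Cw\,\sigma^{-2r}t^r\tag{11}$$
to the expectations in Assumptions 2 and 3, respectively.

The coordinate components contribute at most $Cwn$ and $w\sum_i|z_i-z_i'|^r\le wt^r$. Scale $j$ contributes at most $Cw2^jn^{q/2}(2^j\sigma)^{-q}$ and $w2^j(2^j\sigma)^{-2r}t^r$. Since $q,r\ge2$, the totals also obey (11). Passing to $\theta$ multiplies the two constants by $\lambda^{-q}$ and $\lambda^{-2r}$. ∎

### B.3 The secrets must be learned in order

Let $\Xi=n\rho_1^2/(72\rho_2^2)$ and $N_0=\lfloor\Xi wT^2/2\rfloor$. Since $n\ge2\rho_2^2$, we have $4m\le\Xi\le n$. As $wT^2\ge1$, we also have $N_0\ge\Xi wT^2/4$.

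**Lemma 9 (Information bound).** For any algorithm using at most $TN_0$ trajectories, the $x$-part of its output hits the root with probability at most $CmT^2N_02^{-m}$.

*Proof.* Let $a_t$ be the first action in episode $t$, and let $Y_t\in\{\pm1\}$ be the sign of the next state. The learner can simulate the rest of the trajectory, so we may take $(a_t,Y_t)$ as the observation. Pad the run to $TN_0$ episodes and divide it into $T$ epochs of length $N_0$.

*A reference experiment.* Call a node *$k$-future* if its subtree contains a leaf numbered at least $k$. Modify (7) by setting $\chi_v=\psi_v=0$ at all $k$-future nodes, and $\Gamma_k=0$.

At a strict ancestor $v$ of leaf $k$, both $v$ and $v1$ are $k$-future. The recursion there becomes $F_v=F_{v0}$ if $k$ is in the left subtree, and $F_v=F_{v0}+\psi_{v0}F_{v1}$ otherwise. In the latter case, the left subtree has no $k$-future node. At leaf $k$ the recursion becomes $F_k=E_k$. The modified function therefore involves no $k$-future password, and no direction beyond $U^k$.

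Define $\beta^{(k)}$ from the modified function by the same formulas as $\beta$, and clip it to the ranges in Lemma 8(1). Clipping cannot increase its distance from $\beta$.

Let $\mathbb P$ be the true joint law of the secrets and the interaction. Let $\mathbb Q$ be the law when $\beta^{(k)}$ is used throughout epoch $k$. Coupling the experiments until their first disagreement gives
$$\mathrm{TV}(\mathbb P,\mathbb Q)\le\frac12\sum_k\ \sum_{t\in\text{epoch }k}\mathbb E_{\mathbb Q}|\beta(a_t)-\beta^{(k)}(a_t)|.\tag{12}$$
Fix an episode $t$ in epoch $k$. Under $\mathbb Q$, the action $a_t$ is independent of all $k$-future passwords. Coordinate and idle actions contribute nothing to (12).

*Scale actions.* Let $I(x)$ indicate that $x$ hits some $k$-future node. For fixed $x$, its mean is at most $2T2^{-m}$. The modification changes $G^{\rm lo}(x)$ by at most $V_{\ell+1}I(x)$. Thus, on scale $j$,
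$$|\beta-\beta^{(k)}|\le w_j^{-1}\big(I+\mathsf S_{\sqrt3\,2^j\sigma}I\big).$$
Together, the scale components contribute at most $4mT2^{-m}$ to the expectation in (12).

*Probe actions.* At a probe action $(x',f')$, the two functions agree unless $I(x')=1$ or $\Gamma_k(f')\ne0$. The first event has probability at most $2T2^{-m}$.

The second event requires $|\langle U^k,f_2'\rangle|>\rho_1$ and $f'_3<2\rho_2$. The Gaussian noise in each of these two scalars has variance $\sigma^2\le1$. So, except with probability $4e^{-\rho_1^2/8}$, it implies the event
$$\mathcal E=\big\{|\langle U^k,f_2(z_t)\rangle|>\rho_1/2,\ \ f_3(z_t)\le3\rho_2\big\},$$
where $z_t$ is the $z$-part of the parameter chosen in episode $t$.

Let $\mathbb Q_0$ agree with $\mathbb Q$, except that probe outcomes in epoch $k$ are fair signs. Under $\mathbb Q_0$, the point $z_t$ is independent of $U^k$. Since $\|f_2(z)\|\le f_3(z)$, Hoeffding's inequality gives $\mathbb Q_0(\mathcal E)\le2e^{-\Xi}$.

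On the history before episode $t$, the density $d\mathbb Q/d\mathbb Q_0$ is the product of $1+Y_{t'}\beta^{(k)}(a_{t'})$ over the earlier probe episodes $t'$ of epoch $k$. Each episode is a probe with conditional probability $w$, whatever parameter is chosen. By Lemma 8(1), the second moment of this density under $\mathbb Q_0$ is at most
$$\big(1+w(wT)^{-2}\big)^{N_0}\le e^{\Xi/2}.$$
Cauchy–Schwarz now gives $\mathbb Q(\mathcal E)\le\sqrt2\,e^{-\Xi/4}\le\sqrt2\,e^{-m}$.

*Conclusion.* Each of the $TN_0$ terms in (12) is at most $CmT2^{-m}$. The root is $k$-future for every $k$. Under $\mathbb Q$, the output is therefore independent of the root password, and hits the root with probability at most $2^{-m}$. Adding the total variation distance proves the claim. ∎

### B.4 Proof of Theorem 4

Let $m=\lceil6\log_2(1/\epsilon)\rceil$. For an integer $n$ to be chosen, define $w$ by
$$n=w^{1/r-2/q}.$$
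Then $w^{1/q}\sqrt n=w^{1/(2r)}$, so Lemma 8 allows $\lambda=C\sigma^{-1}w^{1/(2r)}$. By Lemmas 6–8, whenever $x$ does not hit the root,
$$\|\nabla J(\theta)\|\ge\frac\gamma{1-\gamma}\cdot\frac{\delta_0\kappa}{8\lambda}\ge\frac1{K_mTw^{1/(2r)}}.\tag{13}$$
Here $1\le K_m\lesssim1$, and $K_m$ does not depend on $n$ or $T$.

Let $n$ be the largest integer such that
$$n\le d/2\qquad\text{and}\qquad w^{1-1/(2r)}\ge8K_m\epsilon.$$
The second condition is equivalent to $n\le(8K_m\epsilon)^{-q^\star(1/q-1/(2r))}$. Let $T$ be the largest power of two for which the right side of (13) is at least $4\epsilon$.

For small $\epsilon$ and $d\ge C\log^4(1/\epsilon)$, these choices meet all the requirements of the construction:

- We have $n\ge2\rho_2^2$ and $2d_0+n\le2n\le d$.
- Since $q\ge2$, we have $wn\le w^{1/r}\le n^{-1/r}$. Hence $w(n+1)\le3/4$.
- Maximality of $T$ gives $T>1/(8K_m\epsilon w^{1/(2r)})\ge1/w$.
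- Since $r\ge2$, we have $w\ge\epsilon^{4/3}$. Hence $T\le\epsilon^{-4/3}$ and $\ell<m$.

Moreover, $TN_0\le nwT^3\le\epsilon^{-4}$. The probability in Lemma 9 is therefore at most $Cm\epsilon^{2/3}\le1/4$. By (13), every algorithm with budget $TN_0$ has $\|\nabla J(\theta_{\rm OUT})\|\ge4\epsilon$ with probability at least $3/4$. Finally,
$$TN_0\gtrsim nwT^3\gtrsim n\,w^{1-3/(2r)}\epsilon^{-3}=n^\vartheta\epsilon^{-3}\gtrsim\min\{d^\vartheta,\epsilon^{1-q^\star/q}\}\,\epsilon^{-3}=\mathcal N_{q,r}(d,\epsilon).$$
This proves Theorem 4. ∎

**The case $q>q^\star$ in Remark 1.** Lemmas 6–9 hold for every finite $q\ge2$. Take $n=\lceil2\rho_2^2\rceil$, $w=n^{-2}$ and $\lambda=C\sqrt n/\sigma$. Then $n$, $1/w$ and $\lambda$ are all $\lesssim1$. Let $T$ be the largest power of two for which the middle expression in (13) is at least $4\epsilon$, so that $T=\widetilde\Theta(\epsilon^{-1})$. For small $\epsilon$, we have $wT\ge1$ and $\ell<m$, and the probability in Lemma 9 is at most $1/4$. This gives the lower bound $TN_0=\widetilde\Omega(\epsilon^{-3})$. ∎
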